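# Robust portfolio selection with asset-dependent ellipsoids: a necessary and sufficient condition for second-order cone formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldfarb and Iyengar showed that robust portfolio selection in a factor model is a second-order cone program (SOCP) when the uncertainty ellipsoids for the factor loadings of all assets have the same shape. In this paper we allow arbitrary positive definite shape matrices and determine exactly when the worst case factor variance constraint has a second-order cone representation. Choose coordinates in which the factor covariance is the identity. A representation exists if and only if the largest eigenvalue of every nonnegative combination of the shape matrices is attained at an eigenvector common to all of them. Under this condition we give explicit SOCPs for the long-only robust minimum variance, maximum return, maximum Sharpe ratio and value-at-risk problems. When it fails, no representation of any size exists. We also treat value-at-risk constraints under joint ellipsoids for means and loadings, provided that there is one shape or that the shape matrices have no cross terms between means and loadings.

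**Keywords:** Robust optimization, Factor models, Value-at-risk, Second-order cone representability, Sums of ellipsoids.

## 1 Introduction

The mean-variance portfolios of Markowitz [12] are sensitive to errors in the estimated market parameters. Goldfarb and Iyengar [6] proposed to optimize against the worst parameters in a confidence region of a factor model. Their main result is that the robust minimum variance, maximum return, maximum Sharpe ratio and value-at-risk (VaR) problems are all SOCPs.

That result, like its extension to general quadratic constraints with factor structure [7], assumes that the ellipsoids containing the loadings of the different assets are scaled translates of one another. The error in the factor exposure of a portfolio then lies in a single ellipsoid, and the $\mathcal S$-procedure is exact. The assumption fails, for example, when the assets have return histories of different lengths [13]. The error then ranges over a Minkowski sum of ellipsoids.

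In this paper we determine how far the theorem of [6] extends. Let $A_1,\dots,A_K$ be the shape matrices, normalized by the factor covariance. We say that they *commute at the top* if, for every $\sigma\ge0$, the largest eigenvalue of $\sum_k\sigma_kA_k$ is attained at a common eigenvector of $A_1,\dots,A_K$. Our results are the following.

(a) If the shapes commute at the top, all four problems are SOCPs. The number of cones is polynomial when either $K$ or the number $m$ of factors is fixed. If the shapes commute, the factor variance needs only $K+m$ three-dimensional cones. The theorem of [6] is the case $K=1$.

(b) For positive definite shapes the condition is also necessary. If it fails, no finite system of second-order cone constraints describes the worst case factor variance constraint, whatever auxiliary variables are used. This is the main contribution of the paper.

(c) In [6] the joint confidence region for means and loadings is enlarged to the product of its two projections. We show that the VaR constraint over the joint region itself has an exact formulation of the same order of size. For several joint shapes without cross terms, commutation at the top is again necessary and sufficient.

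The closest work on sufficiency concerns nonconvex quadratic programs. Ben-Tal and den Hertog [2] obtain conic quadratic formulations by simultaneous diagonalization. Wang and Kılınç-Karzan [14] use the weaker assumption that the cone of convex Lagrange multipliers is polyhedral. They show that the semidefinite relaxation is then second-order cone representable, and give conditions for its exactness. Our condition amounts to polyhedrality of such a cone, and (a) applies their idea to sums of ellipsoids. For general shapes, semidefinite approximations are available [3]; see [11] for approximations of other hard robust quadratic constraints.

We know of no earlier result of type (b). Its proof uses the factorization method of Gouveia, Parrilo and Thomas [8] and the obstruction found by Fawzi [4] and extended by Averkov [1]. We produce obstructions of this kind as limits of rescaled slack matrices.

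Lu [10] introduced a joint ellipsoid for all assets and formulated the robust risk-adjusted return problem with semidefinite constraints. In Section 5 we replace them by second-order cone constraints, and cover VaR and the Sharpe ratio as well. The one-shape computations there are close to the treatment of implementation errors in [2], except that the radius depends on the portfolio.

Section 2 describes the model and states the main theorem. Sections 3 and 4 prove sufficiency and necessity. Section 5 treats joint uncertainty, and Section 6 applies the criterion to regression with unequal histories.

## 2 Market model and main result

The returns of $n$ assets are
$$r=\mu+V^Tf+\epsilon ,$$
where $f\sim\mathcal N(0,F)$ in $\mathbf R^m$ and $\epsilon\sim\mathcal N(0,D)$ are independent. The matrix $F\succ0$ is known. The matrix $D$ is diagonal with entries in given intervals, and the worst case is always its upper bound $\overline D\succ0$. Portfolios belong to $\Delta=\{\phi\ge0:\mathbf 1^T\phi=1\}$. Except in Section 5, the means satisfy $|\mu_i-\mu_{0,i}|\le\gamma_i$ and vary independently of the loadings.

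The assets are divided into groups $I_1,\dots,I_K$; the case $K=n$ is allowed. Group $k$ has a nonzero shape matrix $C_k\succeq0$, and the columns of $V$ satisfy
$$V_i=V_{0,i}+\rho_iC_k^{1/2}z_i,\qquad i\in I_k, \tag{1}$$
with $\rho_i>0$. In each group the errors are either *separate*, $\|z_i\|\le1$ for every $i\in I_k$, or *pooled*, $\sum_{i\in I_k}\|z_i\|^2\le1$. The model of [6] has one group with separate errors and $C_1=G^{-1}$.

Let $v(\phi)$ be the worst case variance. The four problems of [6] are, over $\phi\in\Delta$:

- **(P1)** Minimize $v(\phi)$ subject to $(\mu_0-\gamma)^T\phi\ge\alpha$.
- **(P2)** Maximize $(\mu_0-\gamma)^T\phi$ subject to $v(\phi)\le\nu$.
- **(P3)** Maximize the worst case Sharpe ratio for the risk-free rate $r_f$. As in [6], the optimal value is assumed positive.
- **(P4)** Maximize $(\mu_0-\gamma)^T\phi$ subject to $\mathbf P(r^T\phi\le\alpha)\le\beta$ for all admissible parameters, where $0<\beta<1/2$.

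As the errors vary, $\sum_{i\in I_k}\phi_i\rho_iz_i$ fills the Euclidean ball of radius
$$u_k(\phi)=\sum_{i\in I_k}\rho_i\phi_i\quad\text{(separate)},\qquad u_k(\phi)=\Big(\sum_{i\in I_k}\rho_i^2\phi_i^2\Big)^{1/2}\quad\text{(pooled)}.$$
Containment in the ball follows from the triangle and Cauchy–Schwarz inequalities, and parallel vectors $z_i$ reach every point of it. Put
$$A_k=F^{1/2}C_kF^{1/2},\qquad h_k(w)=\sqrt{w^TA_kw},$$
and, for $y\in\mathbf R^m$ and $u\in\mathbf R^K_+$,
$$R(y,u)=\max_{\|z_k\|\le1}\Big\|y+\sum_ku_kA_k^{1/2}z_k\Big\|=\max_{\|w\|=1}\Big\{y^Tw+\sum_ku_kh_k(w)\Big\}. \tag{2}$$
Then
$$v(\phi)=R\big(F^{1/2}V_0\phi,\,u(\phi)\big)^2+\phi^T\overline D\phi . \tag{3}$$
By homogeneity, a bound on the worst case factor variance is described by the compact convex set
$$\mathcal B=\{(y,u):u\ge0,\ R(y,u)\le1\}.$$
Lemma 1 of [6] represents this set when $K=1$.

A set has a *representation of size $N$* if it is a linear image of the solution set of finitely many linear equations and $N$ linear matrix inequalities of order two. A second-order cone of any dimension can be built from three-dimensional ones, and these are isomorphic to the cone of $2\times2$ positive semidefinite matrices (see [4]). So a set is second-order cone representable exactly when it has a representation of finite size. A *hyperbolic constraint* $\|z\|^2\le ab$ always includes $a,b\ge0$, and is a second-order cone constraint.

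**Theorem 1** *Let $F,C_1,\dots,C_K$ be positive definite. The following are equivalent.*

*(a) $A_1,\dots,A_K$ commute at the top.*

*(b) $\mathcal B$ is second-order cone representable.*

*(c) For each $n$ there is a number $N(n)$ such that $\{\phi\in\Delta:v(\phi)\le\nu\}$ has a representation of size at most $N(n)$, for every $\nu$ and every market of $n$ assets with the given $F,C_1,\dots,C_K$.*

*If (a) holds, then (P1)–(P4) are equivalent to the SOCPs of Section 3.2. This conclusion, and the implications from (a) to (b) and (c), also hold for nonzero positive semidefinite $C_k$.*

Statement (c) includes the residual variance. When (a) fails, it says that the size cannot be bounded independently of the market data. The negative statements concern representations of constraint sets, and are not claims of computational hardness.

## 3 Robust portfolio selection with several shapes

### 3.1 The worst case variance

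For $\sigma\in\mathbf R^K_+$ write
$$A(\sigma)=\sum_k\sigma_kA_k,\qquad\lambda(\sigma)=\lambda_{\max}(A(\sigma)),\qquad M(\sigma)=\lambda(\sigma)I-A(\sigma)\succeq0 .$$
A *joint eigenspace* is a nonzero subspace of the form $\{e:A_ke=c_ke\text{ for all }k\}$. Distinct joint eigenspaces are orthogonal. Choose one unit vector in each, say $e_1,\dots,e_q$ with $q\le m$, and write $A_ke_j=\lambda_{jk}e_j$. Commutation at the top means that $q\ge1$ and
$$\lambda(\sigma)=\max_{j\le q}\sum_k\lambda_{jk}\sigma_k\qquad\text{for all }\sigma\ge0. \tag{4}$$

**Lemma 1** *The matrices commute at the top if and only if $\lambda$ is the maximum of finitely many linear functions on $\mathbf R^K_+$. In that case $\ker M(\sigma)$ is a joint eigenspace for a dense set of $\sigma\in\mathbf R^K_+$.*

**Proof:** One direction is (4). Conversely, let $\lambda$ be such a maximum. Near each point $\sigma>0$ of a dense set it equals a single linear function, with coefficient vector $c$ say. Put $E_k=c_kI-A_k$. Then $M(\sigma)+tE_k\succeq0$ for all small $t$ of either sign. If $M(\sigma)e=0$, this forces $e^TE_ke=0$. Hence $(M(\sigma)+tE_k)e=0$, and so $E_ke=0$. Thus $\ker M(\sigma)$ is the joint eigenspace belonging to $c$. Equation (4) holds on a dense set, and by continuity everywhere. ■

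Suppose that (4) holds. Then
$$\Gamma=\{(\sigma;\theta):\sigma\ge0,\ \theta\ge\lambda(\sigma)\}\subset\mathbf R^{K+1}$$
is a pointed cone defined by at most $K+m$ linear inequalities. Let $(\sigma^l;\theta^l)$, $l=1,\dots,L$, generate its extreme rays, so that $L\le\binom{K+m}{K}$. Each $\theta^l$ is positive, because the $A_k$ are nonzero. Put $M_l=\theta^lI-A(\sigma^l)\succeq0$.

**Lemma 2** *Let the nonzero matrices $A_k\succeq0$ commute at the top. For $y\in\mathbf R^m$, $u\in\mathbf R^K_+$ and $\theta,t\ge0$, the following are equivalent.*

*(i) $R(y,u)^2\le\theta t$.*

*(ii) There are $\sigma,\tau\in\mathbf R_+^K$ with $u_k^2\le\sigma_k\tau_k$ for all $k$ and*
$$\begin{bmatrix}t-\mathbf 1^T\tau&y^T\\ y&\theta I-A(\sigma)\end{bmatrix}\succeq0 .$$

*(iii) There are $\sigma,\tau\in\mathbf R^K_+$, numbers $c_l,t_l\ge0$ and vectors $z_l\in\mathbf R^m$ with*
$$\begin{gathered}(\sigma;\theta)=\sum_lc_l(\sigma^l;\theta^l),\qquad y=\sum_lM_l^{1/2}z_l,\qquad\mathbf 1^T\tau+\sum_lt_l\le t,\\ u_k^2\le\sigma_k\tau_k\quad(k\le K),\qquad\|z_l\|^2\le c_lt_l\quad(l\le L).\end{gathered} \tag{5}$$

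**Proof:** Assume (iii). The matrices $\begin{bmatrix}t_l&z_l^T\\ z_l&c_lI\end{bmatrix}$ are positive semidefinite. Multiplying on both sides by $\mathbf{diag}(1,M_l^{1/2})$ and adding gives (ii).

Assume (ii). For a unit vector $w$, the Cauchy–Schwarz inequality gives
$$y^Tw+\sum_ku_kh_k(w)\le\sqrt{t-\mathbf 1^T\tau}\,\sqrt{\theta-w^TA(\sigma)w}+\sum_k\sqrt{\tau_k}\sqrt{\sigma_kh_k(w)^2}\le\sqrt{t\theta}.$$
This is (i).

Assume (i), and write $R=R(y,u)$. If $R=0$, then $y=0$ and $u=0$, and (iii) holds because $(0;\theta)\in\Gamma$. Let $R>0$, and consider the convex program in $(w,s)\in\mathbf R^m\times\mathbf R^K$
$$\begin{array}{ll}\text{maximize}&y^Tw+u^Ts\\ \text{subject to}&w^TM_lw+\sum_k\sigma^l_ks_k^2\le\theta^l,\quad l=1,\dots,L.\end{array} \tag{6}$$
Its constraints say that
$$\sum_k\sigma'_k\big(s_k^2-h_k(w)^2\big)\le\theta'\big(1-\|w\|^2\big)\qquad\text{for all }(\sigma';\theta')\in\Gamma .$$
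By (4) and the Farkas lemma, this holds exactly when there are $\pi_j\ge0$ with
$$\sum_j\pi_j=1-\|w\|^2,\qquad s_k^2\le h_k(w)^2+\sum_j\pi_j\lambda_{jk}\quad(k\le K).$$
In particular the feasible set is compact.

Given a feasible point, change each coordinate $e_j^Tw$ to $\pm\sqrt{(e_j^Tw)^2+\pi_j}$, with the sign of $e_j^Ty$ (either sign if this is zero). Leave the component orthogonal to all $e_j$ unchanged. The result $\tilde w$ is a unit vector with $y^T\tilde w\ge y^Tw$. Since the $e_j$ are common eigenvectors,
$$h_k(\tilde w)^2=h_k(w)^2+\sum_j\pi_j\lambda_{jk}\ge s_k^2 .$$
So the value of (6) is at most $R$. It equals $R$, because every unit vector $w$ is feasible with $s_k=h_k(w)$.

The origin is strictly feasible. Hence an optimal $(w,s)$ has Lagrange multipliers $c_l/2\ge0$. With $(\sigma;\theta^*)=\sum_lc_l(\sigma^l;\theta^l)$, stationarity reads
$$y=\sum_lc_lM_lw,\qquad u_k=\sigma_ks_k .$$
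Set $z_l=c_lM_l^{1/2}w$, $t_l=c_lw^TM_lw$ and $\tau_k=\sigma_ks_k^2$. Stationarity and complementary slackness give
$$R=y^Tw+u^Ts=\sum_lt_l+\mathbf 1^T\tau=\theta^* .$$
Thus (5) holds with $\theta$ and $t$ both replaced by $R$. Now multiply $c$ and $\sigma$ by $\theta/R$, and multiply $\tau$ and the $t_l$ by $R/\theta$. Since $R^2/\theta\le t$, this gives (iii). ■

If the $A_k$ commute, use a common orthonormal eigenbasis, in which $A_k=\mathbf{diag}(\lambda_{1k},\dots,\lambda_{mk})$. A Schur complement turns (ii) into
$$u_k^2\le\sigma_k\tau_k\ \ (k\le K),\qquad y_j^2\le\Big(\theta-\sum_k\lambda_{jk}\sigma_k\Big)t_j\ \ (j\le m),\qquad\mathbf 1^T\tau+\sum_jt_j\le t. \tag{7}$$
For $K=1$ and $\theta=1$ this is Lemma 1(i) of [6].

Commutation at the top is strictly weaker than commutation. It holds whenever the $A_k$ share a leading eigenvector, and then $L=K+1$. It also holds for
$$A_1=\mathbf{diag}(3,1,B_1),\qquad A_2=\mathbf{diag}(1,3,B_2),$$
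with any blocks satisfying $0\prec B_k\preceq3I$ and $B_1+B_2\preceq4I$. Here $\lambda(\sigma)=\max\{3\sigma_1+\sigma_2,\ \sigma_1+3\sigma_2\}$.

### 3.2 The four portfolio problems

Let $\mathcal H(\theta,t)$ denote the system (5) together with
$$y=F^{1/2}V_0\phi,\qquad u_k\ge u_k(\phi)\quad(k\le K),\qquad\delta\ge\|\overline D^{1/2}\phi\| .$$
This is a second-order cone system in all its variables, including $\theta$ and $t$. Since $R$ is nondecreasing in $u$, equation (3) and Lemma 2 give the following formulations.

- **(P1)** Minimize $t+\delta^2$ subject to $\mathcal H(1,t)$, $\phi\in\Delta$ and $(\mu_0-\gamma)^T\phi\ge\alpha$.
- **(P2)** Maximize $(\mu_0-\gamma)^T\phi$ subject to $\mathcal H(1,t)$, $\phi\in\Delta$ and $t+\delta^2\le\nu$.
- **(P3)** Minimize $t+\delta^2$ subject to $\mathcal H(1,t)$, $\phi\ge0$ and $(\mu_0-\gamma-r_f\mathbf 1)^T\phi\ge1$, and normalize the solution. This is the homogenization of [6, Section 3.3], which applies because $v$ is homogeneous of degree two.
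- **(P4)** Maximize $(\mu_0-\gamma)^T\phi$ subject to $\mathcal H(t,t)$, $\phi\in\Delta$ and $\kappa\|(t;\delta)\|\le(\mu_0-\gamma)^T\phi-\alpha$. Here $\kappa>0$ is the standard normal $(1-\beta)$-quantile.

For fixed shapes and $F$, the sizes are bounded in terms of $n$. This proves every conclusion that Theorem 1 draws from (a).

## 4 Necessity of the condition

Throughout this section the $A_k$ are positive definite. We first record what a representation implies for finite slack matrices. We then show that the $A_k$ must have a common eigenvector, and that one common eigenvector forces commutation at the top.

### 4.1 Slack matrices

Call a finite matrix $S$ *$N$-factorable* if
$$S_{ij}=\sum_{l=1}^N\mathbf{Tr}(X_{il}Y_{jl})$$
for some $2\times2$ matrices $X_{il},Y_{jl}\succeq0$. The next lemma is a version of standard facts from [8, 5].

**Lemma 3** *(i) Let $P$ have a representation of size $N$. For finitely many points $x_i\in P$ and affine functions $g_j\ge0$ on $P$, the matrix $(g_j(x_i))$ is $(N+1)$-factorable.*

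*(ii) The $N$-factorable matrices of a given format form a closed set, invariant under multiplication of rows by nonnegative numbers.*

**Proof:** (i) Let $Z$ be the solution set of the lifted system, with inequalities $X_l(\zeta)\succeq0$, and let $\zeta^\circ$ lie in its relative interior. The kernel of $X_l(\zeta^\circ)$ is contained in that of $X_l(\zeta)$ for all $\zeta\in Z$, and hence for all $\zeta$ in the affine hull of $Z$. Restrict $\zeta$ to this hull and $X_l$ to the range of $X_l(\zeta^\circ)$. The system becomes strictly feasible. Conic duality then expresses $g_j$ on $Z$ as $\gamma_j+\sum_l\mathbf{Tr}(X_l(\zeta)Y_{jl})$, with $\gamma_j\ge0$ and $Y_{jl}\succeq0$. The constant uses one more block.

(ii) Invariance is clear. For each $l$, compress all factors to the range of $\sum_jY_{jl}$. Apply a congruence to the $Y_{jl}$, and the dual congruence to the $X_{il}$, so that this sum becomes the identity on its range. Then $Y_{jl}\preceq I$ and $\mathbf{Tr}\,X_{il}\le\sum_jS_{ij}$. A convergent sequence of factorable matrices therefore has bounded factors, and a subsequence of these converges. ■

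Part (i) of the following lemma is due to Fawzi [4]. Both parts are proved by a variant of his collinearity argument.

**Lemma 4** *Fix $N$.*

*(i) For large $J$, the matrix $\big((t-i)^2(t-j)^2\big)$, with rows $1\le i<j\le J$ and columns $1\le t\le J$, is not $N$-factorable.*

*(ii) Let $\mathcal M$ be a family of positive semidefinite matrices of the same order, with infinitely many different kernels. Then some finite matrix $\big((x-x')^TM(x-x')\big)$, with rows $(M,x')$, $M\in\mathcal M$, and columns $x$, is not $N$-factorable.*

**Proof:** In an $N$-factorization, give column $j$ the color $\{l:Y_{jl}\ne0\}$. A *star with $s$ rays* consists of columns $j_0,\dots,j_s$ of one color and rows $i_1,\dots,i_s$, such that among these columns row $i_a$ vanishes exactly in $j_0$ and $j_a$.

We claim that $s\le2^N$. Otherwise two rows $i_a,i_b$ have the same set $\{l:X_{il}\neq0\}$. Take $l$ in this set. Either $Y_{j_0l}$ and $Y_{j_bl}$ are both zero, or both are nonzero. In the second case their ranges lie in the kernel of the nonzero $2\times2$ matrix $X_{i_bl}$, so they are proportional. In both cases $\mathbf{Tr}(X_{i_al}Y_{j_0l})=0$ implies $\mathbf{Tr}(X_{i_al}Y_{j_bl})=0$. Thus row $i_a$ vanishes in column $j_b$, a contradiction.

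Now put $s=2^N+1$.

(i) If $J>2^Ns$, then $s+1$ columns $j_0,\dots,j_s$ share a color. With the rows $\{j_0,j_a\}$ they form a star with $s$ rays.

(ii) Choose $M_1,\dots,M_s\in\mathcal M$ with distinct kernels of equal dimension. Choose $x_a\in\ker M_a$ outside the other $s-1$ kernels. For $p\in\{1,\dots,J\}^s$ put $x(p)=\sum_ap_ax_a$, and take all columns $x(p)$ and all rows $(M_a,x(p))$.

On each axis-parallel line of the grid, at most $2^N$ points are alone in their color. There are $sJ^{s-1}$ such lines. So if $J>2^Ns$, some point $p$ has, for every $a$, a point $p^a\neq p$ of the same color that differs from it only in coordinate $a$. The columns $p,p^1,\dots,p^s$ and the rows $(M_a,x(p))$ form a star with $s$ rays. ■

Let $\mathcal F$ be the set of nonnegative functions on the unit sphere of $\mathbf R^m$ that have the form
$$f(w)=\nu-y^Tw-\sum_ku_kh_k(w),\qquad u\ge0. \tag{8}$$
We call $\mathcal F$ *$N$-factorable* if every finite matrix $(f_i(w_j))$, with $f_i\in\mathcal F$ and $\|w_j\|=1$, is $N$-factorable.

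**Lemma 5** *If (b) or (c) of Theorem 1 holds, then $\mathcal F$ is $N$-factorable for some $N$.*

**Proof:** It suffices to find, for every $\varepsilon\in(0,1)$, a set $P$ with
$$(1-\varepsilon)\mathcal B\subset P\subset\mathcal B \tag{9}$$
whose size is bounded independently of $\varepsilon$. Indeed, every nonzero $f\in\mathcal F$ can be scaled so that $\nu=1$, and then $(y,u)\in\mathcal B$. Apply Lemma 3(i) to the points $(1-\varepsilon)(y,u)$ and the affine functions $(y,u)\mapsto1-y^Tw_j-\sum_ku_kh_k(w_j)$. Then let $\varepsilon\to0$ and use Lemma 3(ii).

Under (b), take $P=\mathcal B$. Under (c), consider a market with $n=2m+K$, separate errors and $\overline D=dI$. The first $2m$ assets belong to group 1, have $\rho_i=d$, and have the columns of $F^{-1/2}$ and $-F^{-1/2}$ as nominal loadings. Asset $2m+k$ belongs to group $k$ and has $\rho_i=1$ and zero nominal loadings. Put
$$\pi(\phi)=\big(F^{1/2}V_0\phi,\ (\phi_{2m+k})_{k\le K}\big).$$
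By (3), for $\phi\in\Delta$,
$$R(\pi(\phi))\le\sqrt{v(\phi)}\le R(\pi(\phi))+d\|A_1\|^{1/2}+\sqrt d .$$
The set $\pi(\Delta)$ contains every $(y,u)$ with $u\ge0$ and $\|y\|_1+\mathbf 1^Tu\le1$, since spare wealth can be split equally between two assets with opposite loadings. So $\pi(\Delta)\supset c\mathcal B$ for some $c>0$ independent of $d$. For small $d$, the set $P=c^{-1}\pi(\{\phi\in\Delta:v(\phi)\le c^2\})$ satisfies (9) and has size at most $N(2m+K)$. ■

### 4.2 One common eigenvector suffices

For $\sigma\ge0$, a unit vector $w_0$ and $c\in\mathbf R^m$, consider
$$w\mapsto\sum_k\sigma_k\big(h_k(w)-h_k(w_0)\big)^2+(w-c)^TM(\sigma)(w-c). \tag{10}$$
This function is nonnegative. On the sphere $\sum_k\sigma_kh_k(w)^2+w^TM(\sigma)w=\lambda(\sigma)$, so it has the form (8) with $u_k=2\sigma_kh_k(w_0)$. Hence it belongs to $\mathcal F$.

**Lemma 6** *If $\mathcal F$ is $N$-factorable and the $A_k$ have a common eigenvector, then they commute at the top.*

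**Proof:** Let $w_0$ be a common unit eigenvector, and let $x,x'\perp w_0$. In (10) take
$$c=w_0+\eta x',\qquad w=(w_0+\eta x)/\|w_0+\eta x\| .$$
Since $x^TA_kw_0=0$, we have $h_k(w)-h_k(w_0)=O(\eta^2)$. After division by $\eta^2$, the value of (10) therefore tends to $(x-x')^TM(\sigma)(x-x')$ as $\eta\to0$. By Lemma 3(ii), all finite matrices of these limits are $N$-factorable.

By Lemma 4(ii), applied on $w_0^\perp$, there are only finitely many subspaces $\ker M(\sigma)\cap w_0^\perp$. As $w_0$ is an eigenvector of $M(\sigma)$, there are also only finitely many subspaces $\ker M(\sigma)$. Choose a unit vector $e$ in each of them. Then $\lambda(\sigma)$ is the maximum of the finitely many linear functions $e^TA(\sigma)e$, and Lemma 1 applies. ■

### 4.3 Existence of a common eigenvector

The next lemma is the main step. We take a function in $\mathcal F$ that vanishes to fourth order in some directions, and perturb it by $h_K$. Unless there is a common eigenvector, the perturbation splits the zero into two zeros whose positions can be prescribed.

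**Lemma 7** *Let $K\ge2$. If $\mathcal F$ is $N$-factorable and $A_1,\dots,A_{K-1}$ commute at the top, then $A_1,\dots,A_K$ have a common eigenvector.*

**Proof:** By Lemma 1 there is $\sigma\ge0$ with $\sigma_K=0$ such that each $A_k$, $k<K$, acts as a scalar $\alpha_k$ on $T=\ker M(\sigma)$. We show that $T$ contains an eigenvector of $A_K$. This is clear if $T=\mathbf R^m$. Otherwise fix a unit vector $w_0\in T^\perp$, and write points of the sphere as
$$w=w_0+\xi+z,\qquad\xi\in T^\perp,\quad z\in T .$$
Then $\|\xi\|\le2$ and
$$\|z\|^2=-2w_0^T\xi-\|\xi\|^2\le2\|\xi\|. \tag{11}$$
Below, $c>0$, $C$ and the constants in $O(\cdot)$ do not depend on $w$ or on the small parameter $\eta$.

*Step 1: the unperturbed function.* Let $f_0\in\mathcal F$ be the function (10) with center $w_0$. For $k<K$, equation (11) gives
$$h_k(w)^2-h_k(w_0)^2=2\xi^T(A_k-\alpha_kI)w_0+O(\|\xi\|^2).$$
So $h_k(w)-h_k(w_0)$ is a linear function of $\xi$ plus $O(\|\xi\|^2)$. The last term of (10) is $\xi^TM(\sigma)\xi$, which is positive definite on $T^\perp$. Hence, for some positive definite operator $Q$ on $T^\perp$,
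$$f_0(w)=\xi^TQ\xi+O(\|\xi\|^3),\qquad f_0(w)\ge c\|\xi\|^2. \tag{12}$$
We write $\|\xi\|_Q^2=\xi^TQ\xi$.

*Step 2: the perturbation.* Rescaling $A_K$ does not change $\mathcal F$, so assume $h_K(w_0)=1$. Put $b=A_Kw_0$ and $B=A_K-bb^T$. Then $B\succeq0$, its kernel is spanned by $w_0$, and
$$h_K(w)^2=(b^Tw)^2+w^TBw .$$
Let $\omega>0$ be the largest eigenvalue of the compression of $B$ to $T$, and let $T_1\subset T$ be its eigenspace. Split $z=z_1+z_2$ with $z_1\in T_1$ and $z_2\perp T_1$. Then
$$z^TBz=\omega\|z\|^2-q(z_2),$$
where $q$ is a quadratic form with $q(z_2)\ge c\|z_2\|^2$.

By (11), for small $\xi$ we have
$$w^TBw=z^TBz+2\xi^TBz+O(\|\xi\|^2)=O(\|\xi\|),\qquad\frac2{h_K(w)+b^Tw}=1-b^Tz+O(\|\xi\|).$$
Multiplying these gives
$$2\big(h_K(w)-b^Tw\big)=(1-b^Tz)\,z^TBz+2\xi^TBz+O(\|\xi\|^2).$$
Let $\Pi$ be the orthogonal projector onto $T^\perp$, and define
$$g(w)=2\big(h_K(w)-b^Tw\big)+2\omega\,w_0^T\xi,\qquad Hz=\Pi Bz+\omega(b^Tz)w_0 .$$
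Using (11) once more,
$$g(w)=2\xi^THz-(1-b^Tz)\,q(z_2)+O(\|\xi\|^2).$$
For small $\xi$ we have $1-b^Tz\ge1/2$, and $2\xi^THz_2-q(z_2)/2\le C\|\xi\|^2$. Therefore
$$g(w)-2\xi^THz_1\le C\|\xi\|^2,\qquad\text{and}\qquad|g(w)-2\xi^THz_1|\le C\|\xi\|^2\ \text{ if }z_2=0. \tag{13}$$
After enlarging $C$, these bounds hold on the whole sphere.

Suppose that $He=0$ for a unit vector $e\in T_1$. Since $Bw_0=0$, we get $0=w_0^THe=\omega\,b^Te$. Then $\Pi Be=0$, so $A_Ke=Be=\omega e$, and the lemma is proved. It remains to derive a contradiction when $H\ne0$ on $T_1$.

*Step 3: the rows.* Let the unit vector $e\in T_1$ maximize $\|Q^{-1}He\|_Q^2$, and let $\psi>0$ be the maximum. Put $\xi_*=Q^{-1}He$. Changing the sign of $e$ if necessary, assume $w_0^T\xi_*\le0$. Fix any $\zeta\in T^\perp$ with $w_0^T\zeta<0$, and put $\chi=(-2w_0^T\zeta)^{1/2}$.

Take $J$ from Lemma 4(i). For $1\le i<j\le J$ and small $\eta>0$, set
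$$\varepsilon=\eta(i+j)/\chi,\qquad s=\eta^2ij,$$
and define
$$\Phi(w)=\|\xi-\varepsilon Q^{-1}Hz_1+s\xi_*\|_Q^2+\varepsilon^2\big(\psi\|z\|^2-\|Q^{-1}Hz_1\|_Q^2\big).$$
By the choice of $\psi$, we have $\Phi\ge0$. Expanding and using (11),
$$\Phi(w)=\xi^TQ\xi-2\varepsilon\,\xi^THz_1+\ell(w)-\varepsilon^2\psi\|\xi\|^2,$$
where
$$\ell(w)=2s\,\xi_*^TQ\xi-2\varepsilon s\,\xi_*^THz_1+s^2\psi-2\varepsilon^2\psi\,w_0^T\xi$$
is affine in $w$. Since $\varepsilon>0$, the function
$$f_{ij}=f_0-\varepsilon g+\ell$$
has the form (8). By (12) and (13),
$$f_{ij}-\Phi\ge-C\big(\|\xi\|^3+\eta\|\xi\|^2\big),\qquad\text{and}\qquad|f_{ij}-\Phi|\le C\big(\|\xi\|^3+\eta\|\xi\|^2\big)\ \text{ if }z_2=0. \tag{14}$$

We next check that $f_{ij}$ is almost nonnegative on the whole sphere. From (11)–(13),
$$f_{ij}(w)\ge c\|\xi\|^2-C\big(\eta\|\xi\|^{3/2}+\eta^2\|\xi\|+\eta^3\|\xi\|^{1/2}\big).$$
The right side is nonnegative when $\|\xi\|\ge C_1\eta^2$, for a large constant $C_1$. When $\|\xi\|\le C_1\eta^2$, (14) and $\Phi\ge0$ give $f_{ij}\ge-C_2\eta^5$. Hence
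$$f_{ij}+C_2\eta^5\in\mathcal F .$$

*Step 4: the columns.* For $t=1,\dots,J$ and small $\eta$, let $w_t$ be the unit vector with
$$\xi=\eta^2t^2\zeta,\qquad z=\big(1-\|w_0+\xi\|^2\big)^{1/2}e=\big(\chi\eta t+O(\eta^3)\big)e .$$
At $w_t$ we have $z_2=0$, and the second term of $\Phi$ vanishes. By (14),
$$\lim_{\eta\to0}\ \eta^{-4}\big(f_{ij}(w_t)+C_2\eta^5\big)=\big\|t^2\zeta-\big((i+j)t-ij\big)\xi_*\big\|_Q^2 .$$
By Lemma 3(ii), the matrix of these limits is $N$-factorable for every admissible $\zeta$. Since $w_0^T\xi_*\le0$, admissible vectors $\zeta$ can tend to $\xi_*$. So the matrix
$$\big(\psi\,(t-i)^2(t-j)^2\big)$$
is $N$-factorable. This contradicts Lemma 4(i). ■

**Proof of Theorem 1:** Section 3 established the consequences of (a). Assume (b) or (c). By Lemma 5, $\mathcal F$ is $N$-factorable for some $N$. We show by induction on $K$ that this implies (a).

A single matrix commutes at the top. For $K\ge2$, the functions with $u_K=0$ form an $N$-factorable family, so $A_1,\dots,A_{K-1}$ commute at the top. Lemma 7 gives a common eigenvector of all $K$ matrices, and Lemma 6 gives (a). ■

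## 5 Robust portfolio selection with joint uncertainty

We now let (1) hold for the vectors $(\mu_i;V_i)\in\mathbf R^{m+1}$, with positive definite shapes $\widehat C_k$ of order $m+1$. For $K=1$, separate errors give the confidence region $S(\omega)$ of [6, Section 5] before it is projected, and pooled errors give the ellipsoid of Lu [10]. Write
$$\widehat A_k=\mathbf{diag}(1,F^{1/2})\,\widehat C_k\,\mathbf{diag}(1,F^{1/2})=\begin{bmatrix}a_k&b_k^T\\ b_k&A_k\end{bmatrix},$$
and let $E(u)=\{\sum_ku_k\widehat A_k^{1/2}z_k:\|z_k\|\le1\}$. Put
$$y_0=\mu_0^T\phi-\alpha,\qquad y=F^{1/2}V_0\phi,\qquad\delta=\|\overline D^{1/2}\phi\|,\qquad u=u(\phi).$$
The robust VaR constraint is
$$y_0+\xi_0\ge\kappa\,\|(y+\xi;\delta)\|\qquad\text{for all }(\xi_0;\xi)\in E(u). \tag{15}$$
With $\alpha=r_f$, it also says that the worst case Sharpe ratio is at least $\kappa$.

The problem of [10] maximizes the worst case of the mean minus a positive multiple of the variance. After scaling $F$ and $\overline D$, the multiple is $1/2$, and the problem is to maximize $\alpha$ subject to
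$$2(y_0+\xi_0)\ge\|y+\xi\|^2+\delta^2\qquad\text{for all }(\xi_0;\xi)\in E(u). \tag{16}$$
We regard (15) and (16) as constraints on $(y_0,y,\delta,u)$ with $\delta,u\ge0$. Both become stronger as $\delta$ and $u$ increase, so the definitions of $\delta$ and $u$ may be relaxed to inequalities as in Section 3.2.

**Theorem 2** *Fix $\kappa>0$ and positive definite joint shapes.*

*(i) If all $b_k=0$, then (15) is second-order cone representable if and only if $A_1,\dots,A_K$ commute at the top.*

*(ii) If $K=1$ and $b_1$ is arbitrary, each of (15) and (16) is represented by linear constraints and $m+2$ three-dimensional cones.*

**Proof:** (i) Constraint (15) holds exactly when, for every unit vector $(w;w')\in\mathbf R^{m+1}$,
$$\kappa y^Tw+\kappa\delta w'+\sum_ku_k\sqrt{a_k+\kappa^2w^TA_kw}\le y_0 . \tag{17}$$
This says $\widetilde R((\kappa y;\kappa\delta),u)\le y_0$, where $\widetilde R$ is the function (2) for the matrices
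$$\widetilde A_k=a_kI+\kappa^2\,\mathbf{diag}(A_k,0).$$
We have $\lambda_{\max}(\sum_k\sigma_k\widetilde A_k)=\sum_ka_k\sigma_k+\kappa^2\lambda(\sigma)$. By Lemma 1, the $\widetilde A_k$ commute at the top exactly when the $A_k$ do. In that case Lemma 2, with $\theta=t=y_0$, gives a representation.

Conversely, set $y_0=1$ and $\delta=0$. The left side of (17) is then convex in $w$, so only $\|w\|=1$ matters. Up to scaling $y$, this section is the set $\mathcal B$ for the matrices $a_kI+\kappa^2A_k$. If it is representable, Theorem 1 and Lemma 1 show that the $A_k$ commute at the top.

(ii) We drop the index $k$. Put
$$J=\mathbf{diag}(1,-I),\qquad W=\mathbf{diag}(1,\kappa I)\,\widehat A\,\mathbf{diag}(1,\kappa I).$$
Constraint (15) says that the ellipsoid with center $(y_0;\kappa y)$, shape $W$ and radius $u$ lies in
$$\Omega=\{x:x_0\ge0,\ x^TJx\ge\kappa^2\delta^2\}.$$
By Sylvester's law of inertia,
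$$W^{1/2}JW^{1/2}=U\,\mathbf{diag}(c_0,-c_1,\dots,-c_m)\,U^T$$
with $U$ orthogonal and all $c_j>0$. The matrices $\Lambda=\pm\,\mathbf{diag}(c)^{1/2}U^TW^{-1/2}$ satisfy
$$\Lambda^TJ\Lambda=J,\qquad\Lambda W\Lambda^T=\mathbf{diag}(c).$$
Choose the sign for which $\Lambda$ preserves the cone $\{x_0\ge0,\ x^TJx\ge0\}$. Then $\Lambda\Omega=\Omega$ for every $\delta$, and the transformed ellipsoid has a diagonal shape. With $p=\Lambda(y_0;\kappa y)$, part (i) and (7) show that (15) is equivalent to the solvability of
$$\begin{gathered}u^2\le\sigma\tau,\qquad\kappa^2\delta^2\le(p_0-c_0\sigma)t_0,\qquad\tau+\sum_{j=0}^mt_j\le p_0,\\ p_j^2\le\big(p_0-(c_0+c_j)\sigma\big)t_j,\qquad j=1,\dots,m.\end{gathered} \tag{18}$$

For (16), put $g=A^{-1}b$ and $a'=a-b^TA^{-1}b>0$. The set $E(u)$ is parametrized by
$$\xi=A^{1/2}z,\qquad\xi_0=g^T\xi+\sqrt{a'}\,z_0,\qquad z_0^2+\|z\|^2\le u^2 .$$
In these variables
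$$\|y+\xi\|^2-2\xi_0=\Big(\|y-g+A^{1/2}z\|^2-2\sqrt{a'}\,z_0\Big)+2g^Ty-\|g\|^2 .$$
Let $\lambda_j$ be the eigenvalues of $A$, and let $x_j$ be the coordinates of $y-g$ in a corresponding orthonormal eigenbasis. By the $\mathcal S$-procedure [3], the maximum of a quadratic function over a ball of positive radius equals the minimum of its Lagrangian dual, and that minimum is attained. With multiplier $1/\sigma$ and the convention $0/0=0$, the maximum of the bracket for $u>0$ is therefore
$$\min_{0<\sigma\le1/\lambda_{\max}(A)}\Big\{\frac{u^2}\sigma+a'\sigma+\sum_j\frac{x_j^2}{1-\sigma\lambda_j}\Big\}.$$
Hence (16) is equivalent to the solvability of
$$\begin{gathered}u^2\le\sigma\tau,\qquad x_j^2\le(1-\sigma\lambda_j)t_j\quad(j\le m),\\ \delta^2\le2y_0-2g^Ty+\|g\|^2-\tau-a'\sigma-\sum_jt_j .\end{gathered} \tag{19}$$
The equivalence also holds for $u=0$, where $\sigma=0$ is the best choice. ■

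For one joint shape, the VaR constraint and the risk-adjusted return problem thus lead to single SOCPs. A positive maximum worst case Sharpe ratio is found by bisection on $\kappa$, with one SOCP at each step. We have no characterization for several joint shapes with nonzero cross terms.

To see what is gained by keeping the joint region, take $K=1$, $b=0$, $A=aI$, and neglect the residual variance. Constraint (15) becomes
$$y_0\ge\kappa\|y\|+u\sqrt a\,\sqrt{1+\kappa^2}.$$
The projected sets of [6] give $1+\kappa$ in place of $\sqrt{1+\kappa^2}$. At $\beta=0.05$ the allowance for estimation error falls by about 27%, and the constraint still holds on the whole confidence region.

## 6 Regression with unequal histories

Suppose that the assets of group $k$ have been observed during the last $p_k$ periods. The regression of [6, Section 5] then gives $C_k=G_k^{-1}$, where $G_k$ is the centered sum of squares matrix of the factor returns over these periods.

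**Corollary 1** *(i) Given positive definite $C_1,\dots,C_K$, the set $\mathcal B$ is second-order cone representable for every $F\succ0$ if and only if the $C_k$ are proportional.*

*(ii) Let $m\ge2$, $p_1\ge m+2$ and $p_{k+1}\ge p_k+m$. Let the factor returns be independent with a common nondegenerate normal law, and let $C_k=G_k^{-1}$.*

- *If $F$ is fixed in advance and $K\ge2$, then almost surely $\mathcal B$ is not representable.*
- *If $F=G_K/(p_K-1)$, then almost surely $\mathcal B$ is representable for $K\le2$ and is not representable for $K\ge3$.*

**Proof:** (i) Proportional shapes give commuting $A_k$. Conversely, suppose that $C_2$ is not a multiple of $C_1$. A change of factor coordinates changes all $A_k$ by one orthogonal similarity, so we may assume $C_1=I$. Choose a unit vector $e$ that is not an eigenvector of $C_2$, and put $F=I+ee^T$. The leading eigenspace of $A_1=F$ is spanned by $e$, while $A_2e=\sqrt2\,F^{1/2}C_2e$ is not a multiple of $e$. So condition (a) of Theorem 1 fails.

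(ii) By the Helmert transformation, $G_1,G_2-G_1,\dots,G_K-G_{K-1}$ are independent Wishart matrices, each with at least $m$ degrees of freedom. Thus $(G_1,\dots,G_K)$ has a joint density.

If $F$ is a multiple of $G_K$, then $A_K$ is scalar. For $K\le2$ the matrices therefore commute.

In the two remaining cases, condition on $G_2,\dots,G_K$. Almost surely $A_2^{-1}=F^{-1/2}G_2F^{-1/2}$ has simple eigenvalues. Since $m\ge2$, each of its $m$ eigendirections is an eigendirection of $A_1^{-1}=F^{-1/2}G_1F^{-1/2}$ only when $G_1$ lies in a proper linear subspace. This has conditional probability zero. So almost surely there is no common eigenvector, and Theorem 1 applies. ■
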